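# The Staircase of High-Dimensional Bayesian Optimization on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization is routinely run in high dimension $d$, with Gaussian process priors whose maxima are of order $\sqrt d$. How much of this maximum the best algorithm can reach with polynomially many queries has remained open. We show that the answer is a staircase in the budget. For every integer $k\ge2$, any algorithm making $o(d^{k+1})$ adaptive, noiseless linear measurements is matched, up to $\delta\sqrt d$, by one making $O(d^k)$ noisy evaluations in $O(1)$ batches. The domain and the prior mean are arbitrary, and the kernel may be squared exponential, Matérn or dot-product. On the sphere we compute the heights of the steps. For the squared exponential kernel with lengthscale below one, the optimal value is flat from $d$ to $d^5$ evaluations and first rises at $d^5$.

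## 1 Introduction

Bayesian optimization (BO) models an unknown objective as a Gaussian process (GP) and uses the posterior to decide where to evaluate it. On $[0,1]^d$ it works well when the lengthscales grow like $\sqrt d$ (Hvarfner et al., 2024). The maximum of such a prior is of order $\sqrt d$. Local methods find surprisingly good points on high-dimensional GP samples with few evaluations (Wu et al., 2023). This raises a basic question: what does the best algorithm gain from a larger polynomial budget, from more adaptivity, or from better measurements?

Classical regret theory does not answer it. Information-gain bounds (Srinivas et al., 2010) treat $d$ as fixed, and the nearly matching Bayesian lower bound of Scarlett (2018) is one-dimensional. Spin glass theory gives sharp high-dimensional thresholds, but only on highly symmetric domains and for restricted algorithms, such as Lipschitz ones. BO algorithms are not restricted in this way, since each query may be the result of a global optimization of the posterior.

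We treat all algorithms, with unlimited computation, on any domain. We first show that $o(d^{k+1})$ measurements, however they are chosen, say almost nothing about the degree-$k$ Taylor remainder at a point that is still uncertain. We then apply this to the algorithm's own future output.

**We prove the following:**

- Between $d^k$ and $d^{k+1}$ queries, for $k\geq 2$, the optimal value is constant to leading order. It is unaffected by noise, by access to gradients, and by adaptivity beyond a large constant number of batches (Theorem 3.1).
- On the sphere, each step has an explicit height (Theorem 4.1).
- For the squared exponential kernel on the sphere, beating the value reached by local algorithms takes $\Theta(d^5)$ evaluations (Theorem 4.2).

### 1.1 Related Works

*Regret in Bayesian optimization.* Recent lower bounds (Iwazaki, 2026) and few-batch algorithms (Li & Scarlett, 2022) concern worst-case functions in fixed dimension. Singhvi et al. (2026) find the exact Bayes regret of Gaussian bandits at horizons proportional to $d$. Benning & Döring (2026) describe a fixed number of gradient steps as $d\to\infty$. For kernel regression on uniform spherical data, a staircase at integer powers of $d$ is due to Ghorbani et al. (2021).

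*Spin glasses.* Efficient local algorithms reach a threshold called $\mathsf{ALG}$ (Subag, 2021; El Alaoui et al., 2021; Sellke, 2021). Lipschitz algorithms cannot exceed it (Huang & Sellke, 2021, 2023), nor can constant-degree polynomials in pure spherical models (Sellke, 2025). Our algorithm on the sphere takes orthogonal steps as in Subag (2021). Modifying a local value so that it concentrates uniformly over all centers is an idea of Subag (2024) and Huang & Sellke (2023).

*Other tools.* Lavie & Ringel (2024) bound what any training set can teach by a spectral quantity computed under an auxiliary distribution. Lemma A.2 uses this technique in the rank form of Hsu (2021). Lemma A.3 is a Gaussian pinning argument (Eldan, 2020a; El Alaoui & Montanari, 2022). Lemma C.1 adapts the chaos argument of Eldan (2020b).

## 2 The Value of a Query Budget

A *prior* is a continuous GP $f$ on a compact set $\mathcal X$, with mean $\mu$ and variance at most $1$. An algorithm knows the prior, may be randomized, and outputs $\hat x\in\mathcal X$. Its value is $\mathbb Ef(\hat x)$, so its Bayesian simple regret is $\mathbb E\max f$ minus its value. We compare three optimal values.

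- $\mathsf{Val}(n,M)$ allows $n$ evaluations $f(x)+N(0,\sigma^2)$ at points $x\in\mathcal X$, made in at most $M$ batches.
- $\mathsf{Val}(n)=\mathsf{Val}(n,n)$ is ordinary sequential BO.
- $\mathsf{Val}^{\rm lin}(n)$ allows $n$ adaptive noiseless *linear measurements*, that is, elements of the closed linear span of the variables $f(x)$. A gradient costs $d$ measurements.

Clearly $\mathsf{Val}(n,M)\le\mathsf{Val}(n)\le\mathsf{Val}^{\rm lin}(n)$. The noise level $\sigma\ge0$ is fixed, and $a\ll b$ means $a/b\to0$.

### 2.1 Tame Priors

**Definition 2.1.** A family of priors, each labelled by a dimension $d$, is *tame* if for every $\delta>0$ there is an integer $P$ such that every member can be realized as

$$f(x)=\mu(x)+\langle G,\Phi(\iota(x))\rangle+e(x),\qquad \Phi(z)=A\,(1,z,z^{\otimes2},\dots,z^{\otimes P}).$$

Here $\iota$ maps $\mathcal X$ continuously into the unit ball of $\mathbb R^{d+1}$, $G$ is a standard Gaussian vector, and $\|A\|_{\rm op}\le P$. The error $e$ is jointly Gaussian with $G$, and $\mathbb E\sup|e|\le\delta\sqrt d$.

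No symmetry is required of $\mathcal X$, $\mu$ or $A$.

**Proposition 2.2.** *Fix $\theta\in(0,1]$ and a kernel of one of the following forms:*

1. *$\xi(\langle x,x'\rangle)$, where $\xi(t)=\sum_p a_pt^p$, $a_p\ge0$, $\xi(1)\le1$ and $\sum_p p^\theta a_p<\infty$;*
2. *$\int e^{-\kappa|x-x'|^2/2}\,\nu(d\kappa)$, where $\nu$ is a probability measure with $\int\kappa^\theta d\nu<\infty$.*

*The priors with this kernel, over all $d$, all compact subsets of the unit ball and all continuous means, form a tame family.*

Appendix B contains the proof. The second form includes the squared exponential, rational quadratic and all Matérn kernels. After rescaling, it covers any compact subset of $[0,1]^d$ with lengthscales satisfying $\sum_i\ell_i^{-2}=O(1)$.

## 3 A Domain-Universal Staircase

**Theorem 3.1.** *Fix a tame family, an integer $k\ge2$ and $\delta>0$. There are constants $M,C,c>0$ such that every member of dimension $d\ge C$ satisfies*

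$$\mathsf{Val}^{\rm lin}(c\,d^{k+1})\;\le\;\mathsf{Val}(C\,d^k,M)+\delta\sqrt d .$$

Appendix A contains the proof. The theorem is a regret lower bound for every algorithm, together with a batched algorithm that meets it. The common value is given by the deterministic recursion (3). Applying the theorem in both directions gives the staircase.

**Corollary 3.2.** *Let $k\geq2$ and $d^k\ll n,n'\ll d^{k+1}$, and let $M\to\infty$ arbitrarily slowly. Then, uniformly over a tame family,*

$$\mathsf{Val}^{\rm lin}(n)-\mathsf{Val}(n',M)=o(\sqrt d).$$

For example, on a box with a Matérn prior, $d^{1.99}$ sequential exact gradients are worth no more than $d^{2.01}$ noisy function values in a few batches.

### 3.1 Why the Extra Queries Are Wasted

Follow the conditional mean $m$ of the algorithm's final output as its measurements arrive. After we reveal $o(d)$ nats of hints about the output, the remaining uncertainty is spread over many directions. The Taylor remainder of $f$ around $m$, evaluated at the output, then involves too many coefficients for the algorithm to know it.

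The algorithm can therefore learn about this remainder only by moving $m$. Since $m$ is a bounded martingale, it makes only boundedly many sizeable moves. Between moves, only the $O(d^k)$ derivatives of order at most $k$ at $m$ matter. Finally, $D$ linear measurements made in a few rounds can be replaced by $O(D)$ noisy evaluations inside $\mathcal X$.

## 4 Vignettes

In both examples $\mathcal X=\mathbb S^{d-1}$, $\mu=0$, and the kernel is $\xi(\langle x,x'\rangle)$ as in Proposition 2.2.

### 4.1 Step Heights on the Sphere

Let $\zeta$ be a polynomial with nonnegative coefficients, and let $H$ be a centered GP with kernel $\zeta(\langle x,x'\rangle)$. Define $\mathsf{GS}(\zeta,h)=\lim_d d^{-1/2}\,\mathbb E\max_{|x|^2=h}H(x)$. After rescaling, Theorem 1 of Chen & Sen (2017) states that

$$\mathsf{GS}(\zeta,h)=\inf_\varphi\frac12\Big[\zeta'(0)\varphi(0)+\int_0^h\Big(\zeta''\varphi+\frac1\varphi\Big)\Big],\tag{1}$$

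where $\varphi$ ranges over positive, concave, nonincreasing functions. Their Proposition 1 gives $\mathsf{GS}(ct+bt^2/2,h)=\sqrt{h(c+bh)}$.

For a partition $0=q_0<\dots<q_M=1$, put $h_j=q_{j+1}-q_j$, $c_0=\xi'(0)$, and

$$c_{j+1}=\xi'(q_{j+1})-\sum_{l=0}^{k-1}\frac{\xi^{(l+1)}(q_j)}{l!}h_j^l,\qquad \zeta_j(t)=c_jt+\sum_{l=2}^k\frac{\xi^{(l)}(q_j)}{l!}t^l.\tag{2}$$

Let $S_k(\xi)$ be the supremum of $\sum_{j<M}\mathsf{GS}(\zeta_j,h_j)$ over all partitions. Each term is the gain from globally maximizing one Taylor polynomial. The coefficient $c_j$ is the gradient variance that the previous Taylor polynomial left unexplained.

**Theorem 4.1.** *(a) If $k\ge1$ and $n\gg d^k$, then $\liminf\mathsf{Val}(n)/\sqrt d\ge S_k(\xi)$.*

*(b) If $k\ge2$ and $n\ll d^{k+1}$, then $\limsup\mathsf{Val}^{\rm lin}(n)/\sqrt d\le S_k(\xi)$.*

Appendix C contains the proof.

### 4.2 The Squared Exponential Kernel Is Flat Until $d^5$

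Consecutive steps can have the same height.

**Theorem 4.2.** *Take the kernel $e^{-\kappa|x-x'|^2/2}$ on $\mathbb S^{d-1}$, with $\kappa>1$. If $d\ll n\ll d^5$, then both $\mathsf{Val}(n)/\sqrt d$ and $\mathsf{Val}^{\rm lin}(n)/\sqrt d$ converge to*

$$\mathsf{ALG}=2-e^{(1-\kappa)/2}.$$

*If $n\gg d^5$, then $\liminf\mathsf{Val}(n)/\sqrt d>\mathsf{ALG}$.*

Appendix D contains the proof. The exponent comes from comparing two small quantities. A globally optimized step of squared length $h$ gains order $h^5$ over local steps, while truncating its model at degree $k$ loses order $h^{k+1}$.

## 5 Outlook

We have shown that beyond $d^2$ queries the optimal value of high-dimensional BO can rise only at integer powers of $d$, whatever the domain. Three questions remain. We do not treat the range $d\ll n\ll d^2$ on general domains, because our remainder estimate needs $k\ge2$. We do not describe the transitions at $n\asymp d^k$. Finally, our results count queries only: the matching algorithms maximize polynomials exhaustively and are not efficient.

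## A Proof of Theorem 3.1

### A.1 Conventions

Take $P$ from Definition 2.1 and write $d$ for $d+1$. Put $g(z)=\langle G,\Phi(z)\rangle$ on the unit ball. Constants $C$ and $\Lambda$ depend only on $P$ and $k$.

For a large integer $M$, set
$$\varepsilon=M^{-1/3},\qquad\eta=M^{-2},\qquad\rho=M^{-5}.$$
Let $\mathcal N\ni0$ be a $\rho$-net of the ball with $\log|\mathcal N|\le Cd\log M$. We write $\delta_M$ for quantities that do not depend on $d$ and vanish as $M\to\infty$. The notation $o(\cdot)$ refers to $d\to\infty$ with $M$ fixed, and for random quantities it is meant in $L^2$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

Let $T_m$ denote the degree-$k$ Taylor polynomial at $m$, and let $R_m=\Phi-T_m\Phi$. Then $R_m(z)$ is $A$ applied to a sum of at most $C$ tensor products of copies of $m$ and $z-m$. Each product contains at least $k+1$ copies of $z-m$. Hence $R_m(z)$ is $C$-Lipschitz in $(m,z)$, and $|R_m(z)|\le C|z-m|^{k+1}$.

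We use three standard facts.

- **(F1)** The Lipschitz constant $B(G)$ of $g$ is a $C$-Lipschitz seminorm of $G$. Dudley's bound gives $\mathbb EB\le\Lambda\sqrt d$. By Gaussian concentration, $\mathbb EB^2\le Cd$ and $\mathbb E(B-\Lambda\sqrt d)_+\le C$.
- **(F2)** If $v$ is selected in any way from $N$ fixed vectors, then $\mathbb E|\langle G,v\rangle|\le C\sqrt{\log(2N)\,\mathbb E|v|^2}$.
- **(F3)** For the standard Gaussian law $\gamma$ and any law $\pi$, $W_2^2(\pi,\gamma)\le2\,\mathrm{KL}(\pi\|\gamma)$ (Talagrand, 1996).

### A.2 A Recursion and an Algorithm That Attains It

A *path* is a sequence $w=(w_0,\dots,w_j)$ in $\mathcal N$ with $w_0=0$. Let $W(w)$ be the span of all partial derivatives of $\Phi$ of orders $0,\dots,k$ at the points of $w$. Let $w^-$ be $w$ without its last point, with $W(\emptyset)=\{0\}$.

For $j=M$ define
$$u(w)=\max_{x\in\mathcal X}\big[\mu(x)-\Lambda\sqrt d\,|\iota(x)-w_M|\big].$$
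By adding a constant to $\mu$, assume that these values lie in $[0,2\Lambda\sqrt d]$. For $j<M$, with $G'$ an independent copy of $G$, define

$$\begin{aligned}
F_w(G)&=\max_{m\in\mathcal N}\big[\langle G,\Pi_{W(w)}\Phi(m)-\Phi(w_j)\rangle+u(w,m)\big],\\
\bar F_w(G)&=\mathbb E_{G'}F_w\big(\Pi_{W(w^-)}G+\Pi_{W(w^-)^\perp}G'\big),\\
J_w(G)&=\min_{b\in W(w^-)}\big[\bar F_w(G+b)+\eta|b|\big],\qquad u(w)=\mathbb EJ_w(G).
\end{aligned}\tag{3}$$

The choice $m=w_j$ shows inductively that $F_w\ge0$, so the minimum exists. The function $J_w$ is $\eta$-Lipschitz and $J_w\le\bar F_w$. By (F1), Jensen's inequality and induction, $u(w)\le CM\sqrt d$ and $\mathbb E\bar F_w^2\le CM^2d$.

**Proposition A.1.** *There is an algorithm that makes at most $M(k+1)d^k$ linear measurements of $G$ in $M$ rounds, outputs one of at most $|\mathcal N|$ fixed points, and satisfies*
$$\mathbb E[\mu(\hat x)+g(\iota(\hat x))]\ge u(w_0)-\delta_M\sqrt d-C.$$

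*Proof.* Given the current path $w$, measure $\Pi_{W(w)}G$ and append the maximizer in $F_w(G)$. The unmeasured component of $G$ is always conditionally standard Gaussian. Therefore
$$\mathbb E[g(w_{j+1})-g(w_j)+u(w,w_{j+1})]=\mathbb EF_w(G)=\mathbb E\bar F_w(G)\ge\mathbb EJ_w(G).$$
Gaussian concentration and a maximal inequality over all paths give
$$\mathbb EJ_w(G)\ge\mathbb Eu(w)-\eta\sqrt{2M\log|\mathcal N|}.$$
Summing over $j$ loses at most $C\sqrt{d\log M/M}$. Finally, output the maximizer that defines $u(w_0,\dots,w_M)$. This loses at most $2\mathbb E(B-\Lambda\sqrt d)_+\le C$. ∎

### A.3 Three Lemmas

**Lemma A.2 (a bound for every design).** *Let $z$ be a random point of the unit ball. Let $Y=\sqrt s\,z+Z$ with $Z$ an independent standard Gaussian, and let $m=\mathbb E[z|Y]$. For every fixed subspace $V$ and unit vector $v$,*
$$\mathbb E|\Pi_VR_m(z)|^2\le C\sqrt{\dim V/s^{k+1}},\qquad\mathbb E\langle v,z-m\rangle^2\le C/s.$$

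*Proof.* We have $z-m=(\mathbb E[Z|Y]-Z)/\sqrt s$. Hence $\|\langle v,z-m\rangle\|_{L^p}\le2\sqrt{p/s}$ for $p\geq 2$, which gives the second claim.

Let $r$ be one of the tensor products in $R_m(z)$, and let primes denote an independent copy. Cauchy–Schwarz in the Hilbert–Schmidt inner product gives
$$\mathbb E|\Pi_VAr|^2=\langle A^\top\Pi_VA,\mathbb Err^\top\rangle\le C\sqrt{\dim V\cdot\mathbb E\langle r,r'\rangle^2}.$$
Moreover, $\mathbb E\langle r,r'\rangle^2\le C\,\mathbb E\langle z-m,z'-m'\rangle^{2k+2}\le Cs^{-k-1}$. ∎

From now on $n\ll d^{k+1}$ and $n'=n+M(k+1)d^k$. Choose $s,L\to\infty$ with $n'\ll s^{k+1}$ and $Ls\ll d$. A *hint* is a variable $\sqrt s\,z+Z$ with fresh noise $Z$.

**Lemma A.3 (pinning).** *Any $\sigma$-field can be enlarged by a deterministic number of hints, at most $L$, to a $\sigma$-field $\mathcal F$ with the following properties. With $m=\mathbb E[z|\mathcal F]$, and uniformly in the objects named:*

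- **(R1)** *$\Pi_VR_m(z)=o(1)$ for $\mathcal F$-measurable subspaces $V$ of dimension at most $n'$;*
- **(R2)** *$\langle v,z-m\rangle=o(1)$ for $\mathcal F$-measurable unit vectors $v$;*
- **(R3)** *$\mathbb E[Q(z)|\mathcal F]=Q(m)+o(1)$ for $Q(z)=\sum_{p\le P}Q_pz^{\otimes p}$, where the $Q_p$ are $\mathcal F$-measurable operators of norm at most $C$.*

*Proof.* The conditional means after $0,1,\dots,L$ hints form a martingale in the unit ball. So some consecutive pair $m,m^+$ has $\mathbb E|m^+-m|^2\le1/L$. Let $\mathcal F$ be the $\sigma$-field of the earlier one.

Lemma A.2, applied conditionally on $\mathcal F$, gives (R1) and (R2) with $m^+$ in place of $m$. Replacing $m^+$ by $m$ costs $C/\sqrt L$ in $L^2$.

Let $\Sigma=\mathrm{Cov}(z|\mathcal F)$. Taking $v$ to be its top eigenvector in (R2) gives $\mathbb E\|\Sigma\|_{\rm op}\to0$. For $l\ge2$ and a conditionally independent copy $z'$,
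$$\big|\mathbb E[(z-m)^{\otimes l}|\mathcal F]\big|^2=\mathbb E[\langle z-m,z'-m\rangle^l|\mathcal F]\le C\operatorname{tr}\Sigma^2\le C\|\Sigma\|_{\rm op}.$$
Expanding $Q$ around $m$ gives (R3). ∎

The next lemma expresses the bias caused by selecting a point as a shift that is already known.

**Lemma A.4 (transport).** *Let $\alpha$ be a random variable with mutual information $I=I(G;\alpha)<\infty$. For each value of $\alpha$, suppose that an adaptive procedure measures $y_t=\langle G,v_t\rangle$ along orthonormal vectors and stops at time $T$. Put $\mathcal F=\sigma(\alpha,y_1,\dots,y_T)$ and $V=\mathrm{span}(v_1,\dots,v_T)$. Let $w$ be $\mathcal F$-measurable with at most $N$ values. Then $G=G^0+b+b'$, where:*

- *$G^0$ is standard Gaussian and independent of $w$;*
- *$b\in V$ is $\mathcal F$-measurable, and $\mathbb E[|b|^2\,|\,w]\le2\log N+U$ for some $U\ge0$ with $\mathbb EU\le2I+4$;*
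- *$b'\perp V$ and $\mathbb E|b'|^2\le2I$.*

*Proof.* Continue the procedure until the $v_t$ form a basis. For each value of $\alpha$, the map $G\mapsto y$ is a bijection that preserves $\gamma$. Hence the density $\lambda$ of $(\alpha,y)$ with respect to $\mathrm{law}(\alpha)\otimes\gamma$ satisfies $\mathbb E\log\lambda=I$.

Let $y_t^0$ be the monotone transport of $y_t$ to $N(0,1)$, conditionally on $(\alpha,w,y_{<t})$. Set $G^0=\sum_ty_t^0v_t$. For any fixed vector $a$, and given $(\alpha,w)$, the products
$$\prod_{r\le t}\exp\big(\mathrm i\,y_r^0\langle a,v_r\rangle+\tfrac12\langle a,v_r\rangle^2\big)$$
form a martingale. Since $\sum_r\langle a,v_r\rangle^2=|a|^2$, the vector $G^0$ is standard Gaussian given $(\alpha,w)$.

Let $b$ and $b'$ be the sums of $(y_t-y_t^0)v_t$ over $t\le T$ and $t>T$ respectively. By (F3) in one dimension and the chain rule,
$$\mathbb E[|b|^2\,|\,w]\le2\,\mathrm{KL}\big(\mathrm{law}(\alpha,y|w)\,\|\,\mathrm{law}(\alpha)\otimes\gamma\big)=2\mathbb E[\log\lambda|w]+2\log\frac1{\mathbb P(w)}.$$
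Take $U=2\mathbb E[\log_+\lambda|w]+2\log_+\frac1{N\mathbb P(w)}$. Its mean is at most $2(I+1)+2$.

For $t>T$, the variable $w$ is determined by $(\alpha,y_{<t})$ and can be dropped from the conditioning. The chain rule then gives $\mathbb E|b'|^2\le2I$. ∎

### A.4 No Algorithm Beats the Recursion

**Proposition A.5.** *Let $k\ge2$. Uniformly over deterministic algorithms making $n\ll d^{k+1}$ linear measurements of $G$,*
$$\mathbb E[\mu(\hat x)+g(\iota(\hat x))]\le u(w_0)+\delta_M\sqrt d+o(\sqrt d).$$

*Proof.* Put $z=\iota(\hat x)$. Start with the trivial $\sigma$-field $\mathcal F_0$, with $m_0=w_0=0$, and with $\tau_1=0$. Stage $j=0,\dots,M-1$ reveals information as follows.

1. Measure $G$ on $W_j=W(w_0,\dots,w_j)$. Let $V_{j,t}$ be the span of $W_j$ and the algorithm's first $t$ measurement vectors.
2. If $j\ge1$, let $\tau_{j+1}$ be the least $t\ge\tau_j$ such that $t=n$ or $|\Pi_{V_{j,t+1}}R_{m_j}(z)|>\varepsilon$. Reveal $\tau_{j+1}$ and the algorithm's first $\tau_{j+1}$ answers. For every $j\geq 0$, put $V_{j+1}=V_{j,\tau_{j+1}}$.
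3. Add hints as in Lemma A.3, and let $\mathcal F_{j+1}$ be generated by everything revealed so far. Put $m_{j+1}=\mathbb E[z|\mathcal F_{j+1}]$, and let $w_{j+1}$ be a nearest point of $\mathcal N$.

Lemma A.4 applies to each pair $(\mathcal F_j,V_j)$, with $\alpha$ consisting of the times and hints revealed so far. Indeed, once $\alpha$ is fixed, every measurement vector is a function of earlier answers, and the vectors can be orthonormalized. The information is
$$I\le MLs/2+M\log(n+1)=o(d).$$
The increments $\Delta_j=m_{j+1}-m_j$ satisfy $\sum_j\mathbb E|\Delta_j|^2=\mathbb E|m_M|^2\le1$.

*Step 1: the algorithm finishes.* Let $j\ge1$. On the event $\tau_{j+1}<n$, the $\mathcal F_{j+1}$-measurable space $V=V_{j,\tau_{j+1}+1}$ satisfies
$$\varepsilon<|\Pi_VR_{m_j}(z)|\le|\Pi_VR_{m_{j+1}}(z)|+C|\Delta_j|.$$
By (R1), $\varepsilon^2\,\mathbb P(\tau_M<n)\le C\mathbb E|\Delta_j|^2+o(1)$. Summing over $j$ gives $\mathbb P(\tau_M<n)\le CM^{-1/3}+o(1)$.

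When $\tau_M=n$, the output is known and $m_M=z$. Also,
$$\mu(\hat x)+g(z)\le u(w_0,\dots,w_M)+g(w_M)+(\Lambda\sqrt d+B)|z-w_M|.$$
Therefore

$$\mathbb E[\mu(\hat x)+g(z)]\le\mathbb E[u(w_0,\dots,w_M)+g(w_M)]+\delta_M\sqrt d+o(\sqrt d).\tag{4}$$

*Step 2: the remainders contribute little.* Let $j\ge1$ and $r_j=R_{w_j}(w_{j+1})$. The space $V_{j,\tau_j}$ is $\mathcal F_j$-measurable and contains $W_j$. So (R1) and the stopping rule give
$$|\Pi_{W_j}R_{m_j}(z)|=o(1),\qquad|\Pi_{V_{j+1}}R_{m_j}(z)|\le\varepsilon+o(1).$$
Take conditional expectations given $\mathcal F_{j+1}$, use (R3), and round to the net. This yields
$$|\Pi_{W_j}r_j|\le C\rho+o(1),\qquad|\Pi_{V_{j+1}}r_j|\le\varepsilon+C\rho+o(1).$$
Since $k\ge2$, we also have $|r_j|\le C|w_{j+1}-w_j|^3$. Using $\min(\varepsilon,t^3)\le\varepsilon^{1/3}t^2$,
$$|\Pi_{V_{j+1}}r_j|\le C\varepsilon^{1/3}|w_{j+1}-w_j|^2+C\rho+o(1).$$

Apply Lemma A.4 to $\mathcal F_{j+1}$ with $w=(w_j,w_{j+1})$. In $\mathbb E\langle G,r_j\rangle$, the part $G^0$ contributes zero and $b'$ contributes $o(\sqrt d)$. The conditional bound on $b\in V_{j+1}$ then gives
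$$\mathbb E\langle G,r_j\rangle\le C\sqrt{d\log M}\,\big(\varepsilon^{1/3}\mathbb E|\Delta_j|^2+\rho\big)+o(\sqrt d).$$
Consequently

$$\sum_{j\ge1}\mathbb E\langle G,r_j\rangle\le\delta_M\sqrt d+o(\sqrt d).\tag{5}$$

Now $\Pi_{W_j^\perp}\Phi(w_{j+1})=r_j-\Pi_{W_j}r_j$. By (F2) over all paths,
$$\mathbb E|\langle G,\Pi_{W_j}r_j\rangle|\le C\rho\sqrt{Md\log M}+o(\sqrt d).$$
For $j=0$ we have $V_1=W_0$, so Lemma A.4 directly gives $\mathbb E\langle G,\Pi_{W_0^\perp}\Phi(w_1)\rangle=o(\sqrt d)$. Put $X_j=\Pi_{W_j}\Phi(w_{j+1})-\Phi(w_j)$. Since $\mathbb Eg(0)=0$, we obtain

$$\mathbb Eg(w_M)\le\sum_{j<M}\mathbb E\langle G,X_j\rangle+\delta_M\sqrt d+o(\sqrt d).\tag{6}$$

*Step 3: comparison with the recursion.* Let $j\ge1$. Apply Lemma A.4 to $\mathcal F_j$ with $w=(w_0,\dots,w_j)$. Let $b^*$ be a minimizer in $J_w(G^0)$, chosen as a measurable function of $w$ and $\Pi_{W_{j-1}}G^0$.

Since $W_{j-1}\subseteq V_j$, the vector $b^*$ is $\mathcal F_j$-measurable. Since $\eta|b^*|\le\bar F_w(G^0)$, we have $\|b-b^*\|_{L^2}\le CM^3\sqrt d$. By (R3) for $\mathcal F_j$ and $\mathcal F_{j+1}$,
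$$|\mathbb E[X_j|\mathcal F_j]|\le C\rho+o(1).$$
Hence
$$\mathbb E\langle G,X_j\rangle\le\mathbb E\langle G^0+b^*,X_j\rangle+CM^{-2}\sqrt d+o(\sqrt d).$$

By definition, $\langle G^0+b^*,X_j\rangle+u(w,w_{j+1})\le F_w(G^0+b^*)$. Given $w$ and $\Pi_{W_{j-1}}G^0$, the right side has mean $\bar F_w(G^0+b^*)\le J_w(G^0)$. Given $w$, the latter has mean $u(w)$. Thus
$$\mathbb E[\langle G,X_j\rangle+u(w,w_{j+1})]\le\mathbb Eu(w)+CM^{-2}\sqrt d+o(\sqrt d).$$
For $j=0$ this holds without error, because $u(w_0)=\mathbb EF_{w_0}(G)$. Sum over $j$ and combine with (4) and (6). ∎

### A.5 Evaluations Replace Measurements

**Lemma A.6.** *Let $f(x)=\mu(x)+\langle G,\phi(x)\rangle$ on a finite set $\mathcal X_0$, where $G$ is any Gaussian vector and $\operatorname{Var}f(x)\le1$. Let $\sigma\ge1$. Suppose that an algorithm makes at most $D$ linear measurements of $G$ in $M$ rounds and outputs a point of $\mathcal X_0$. Then $M$ batches of $N$ noisy evaluations in $\mathcal X_0$ attain its value up to a loss of*
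$$CM\sigma\sqrt{D\log(2|\mathcal X_0|)/N}.$$

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Condition on the algorithm's random seed. Its first round measures $\Pi_WG$ for some $W$ of dimension at most $D$. Let $\pi$ be the law of its output.

Draw a design of $N$ independent points from $\pi$, and let $y$ be the noisy evaluations there. Given the design, write
$$G=\mathbb E[G|y]+a+r,\qquad a=\mathbb E[G|y,\Pi_WG]-\mathbb E[G|y].$$
Then $y,a,r$ are independent, and $\Pi_Wr=0$. Draw an independent copy $a'$ of $a$, and put $G'=\mathbb E[G|y]+a'+r$. This vector has the law of $G$ and is independent of the design and of $a$.

Run the original algorithm on $G'$. Its first answers $\Pi_WG'$ are known from $y$ and $a'$. Its later answers are the corresponding measurements of $G$, corrected by $a'-a$. The vector $a$ becomes known if we measure $\Pi_WG$ together with the second round. So this run needs only $M-1$ rounds and at most $D$ measurements of $G$.

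Its output $x'$ has law $\pi$ and is independent of the design and of $a$. The loss in value is therefore $\mathbb E\langle a',\phi(x')\rangle$. Let $v$ and $v_W$ be the posterior variances of $f$ given $y$ and given $(y,\Pi_WG)$. Then $\operatorname{Var}\langle a',\phi(x)\rangle=v(x)-v_W(x)$. By (F2), the loss is at most
$$C\sqrt{\log(2|\mathcal X_0|)\;\mathbb E[v(x')-v_W(x')]}.$$

Regard $x'$ as an $(N+1)$-th design point. Let $K$ and $K_W$ be the covariance matrices of $f$ on these points, before and after conditioning on $\Pi_WG$. The matrix
$$(K_W+\sigma^2I)^{-1}-(K+\sigma^2I)^{-1}$$
is positive semidefinite, with rank at most $D$ and norm at most $\sigma^{-2}$. Its last diagonal entry is
$$\frac1{\sigma^2+v_W(x')}-\frac1{\sigma^2+v(x')}\ge\frac{v(x')-v_W(x')}{4\sigma^4}.$$
By exchangeability, $\mathbb E[v(x')-v_W(x')]\le4\sigma^2D/N$.

Finally, apply the induction hypothesis to the remaining $M-1$ rounds, conditionally on the design, $y$ and $a'$. ∎

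**Proof of Theorem 3.1.** Realize all Gaussian variables as linear functions of an i.i.d. sequence that begins with $G$. Condition on the rest of the sequence and on the random seed. Any algorithm then becomes a deterministic one that measures $G$. Dropping $e$ costs at most $\delta\sqrt d$. So for $n\ll d^{k+1}$, Proposition A.5 gives
$$\mathsf{Val}^{\rm lin}(n)\le u(w_0)+(\delta+\delta_M+o(1))\sqrt d,$$
uniformly over the family.

The algorithm of Proposition A.1 has value at least $u(w_0)-(\delta+\delta_M)\sqrt d-C$ for $f$. Fix $M$ with $\delta_M\le\delta$. Apply Lemma A.6 to $f$ on the set of possible outputs, adding noise if $\sigma<1$. When $N$ is a large constant times $d^k$, the further loss is at most $\delta\sqrt d$.

The total gap is at most $(5\delta+o(1))\sqrt d$ whenever $n/d^{k+1}\to0$. Hence it is at most $6\delta\sqrt d$ once $n/d^{k+1}$ is small enough and $d$ is large enough. Rescale $\delta$. ∎

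## B Proof of Proposition 2.2

Suppose that a kernel is dominated, in the positive semidefinite order, by $\sum_pa_p\langle z,z'\rangle^p$ with $\sum_pp^\theta a_p<\infty$. It then has a feature map $A(\sqrt{a_p}\,z^{\otimes p})_p$ with $\|A\|_{\rm op}\le1$.

Let $e$ be the contribution of the degrees above $P$. Its squared increments are at most
$$\sum_{p>P}a_p\min(4,p^2|z-z'|^2)\le4|z-z'|^\theta\sum_{p>P}p^\theta a_p.$$
Dudley's bound gives $\mathbb E\sup|e|\le C_\theta\big(d\sum_{p>P}p^\theta a_p\big)^{1/2}$. This proves the first case.

For the second case, split $\nu$ at a large $\kappa_0$. This splits the centered process into two independent parts. The part with $\kappa>\kappa_0$ has variance $\nu(\kappa>\kappa_0)$ and squared increments at most $2|x-x'|^{2\theta}\int_{\kappa>\kappa_0}\kappa^\theta d\nu$. By Dudley's bound it can be absorbed into $e$.

For $\kappa\le\kappa_0$, put $r=|x|^2$ and $z=\iota(x)=(x,r)/\sqrt2$. The function $r\mapsto e^{-\kappa r/2}$ has squared norm $e^{\kappa^2/(4\kappa_0)}$ in the reproducing kernel Hilbert space of $e^{\kappa_0rr'}$. By the Schur product theorem,
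$$e^{-\kappa|x-x'|^2/2}=e^{-\kappa r/2}e^{-\kappa r'/2}e^{\kappa\langle x,x'\rangle}\preceq e^{\kappa_0/4}e^{2\kappa_0\langle z,z'\rangle}.$$
So the first argument applies to this part. ∎

## C Proof of Theorem 4.1

By Appendix B, truncating $\xi$ at a high degree changes values by an arbitrarily small multiple of $\sqrt d$. The function $\mathsf{GS}$ is nondecreasing in the coefficients of $\zeta(h\,\cdot)$, by (1). In bounded degree it is Lipschitz in their square roots, as are its finite-$d$ versions. Hence $S_k$ of the truncations increases to $S_k(\xi)$.

We may therefore take $\xi$ to be a polynomial, with $\Phi(x)=(\sqrt{a_p}\,x^{\otimes p})_{p\le P}$.

### C.1 The Upper Bound

Use the process from Proposition A.5. Here $\Pi_{W_0}\Phi=T_0\Phi$, so Steps 1 and 2 of that proof give
$$\mathbb Eg(\hat x)\le\sum_{j<M}\mathbb E\langle G,T_{w_j}\Phi(w_{j+1})-\Phi(w_j)\rangle+\delta_M\sqrt d+o(\sqrt d).$$
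Define
$$\Psi_j(\Delta)=T_{w_j}\Phi(w_j+\Delta)-\Phi(w_j)-D(T_{w_{j-1}}\Phi)(w_j)\Delta,$$
omitting the last term when $j=0$. The gradient of $T_{w_{j-1}}g$ at $w_j$ is $\mathcal F_j$-measurable, and $\mathbb E[\Delta_j|\mathcal F_j]=0$ for $j\ge1$. So the $j$-th summand equals $\mathbb E\langle G,\Psi_j(\Delta_j)\rangle+O(\rho\sqrt d)$.

For $j\ge1$ we have $\mathrm{Cov}(\Delta_j|\mathcal F_j)\preceq\mathrm{Cov}(z|\mathcal F_j)$. The proof of (R3) then gives $\mathbb E[\Psi_j(\Delta_j)|\mathcal F_j]=o(1)$. By Lemma A.4, we can replace $G$ by a standard Gaussian $G^0$ independent of $(w_{j-1},w_j)$, at cost $o(\sqrt d)$. By (R2), we can project $\Delta_j$ onto $\{w_{j-1},w_j\}^\perp$ at the same cost. Neither step is needed for $j=0$.

On this subspace, $\langle G^0,\Psi_j(\cdot)\rangle$ has a kernel $\tilde\zeta_j(\langle\Delta,\Delta'\rangle)$. The coefficients of $\tilde\zeta_j$ are polynomials in the Gram matrix of $w_{j-1},w_j$. Convergence of the maximum to $\mathsf{GS}$ is uniform over bounded coefficients and radii, by Gaussian concentration and the Lipschitz property above. The summand is thus at most
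$$\sqrt d\;\mathbb E\,\mathsf{GS}(\tilde\zeta_j,|\Delta_j|^2)+O(\rho\sqrt d)+o(\sqrt d).$$
Replacing each $w_i$ by $m_i$ in $\tilde\zeta_j$ costs at most $CM\sqrt{\rho d}$ in total.

By (R2), $\langle m_i,\Delta_j\rangle\to0$ for $i\le j$. Every subsequential limit in law of the Gram matrix therefore has $\langle m_i,m_j\rangle=q_{\min(i,j)}$ for some random $0=q_0\le\dots\le q_M\le1$.

For such a Gram matrix, the degree-$l$ coefficient of $\tilde\zeta_j$ is $\xi^{(l)}(q_j)/l!$ when $l\ge2$. For $j\geq1$ the linear coefficient is
$$\sum_ppa_p\sum_{l\ge k}\binom{p-1}{l}q_{j-1}^{p-1-l}h_{j-1}^l=c_j.$$
So $\tilde\zeta_j=\zeta_j$. Deleting repeated points and appending the point $1$ can only increase the sum, which is therefore at most $S_k(\xi)$. Let $M\to\infty$. ∎

### C.2 The Lower Bound

We use the following inequality of Hargé (2004). If $X$ has a log-concave density relative to the standard Gaussian law, $Z$ is standard Gaussian and $F$ is convex, then $\mathbb EF(X-\mathbb EX)\le\mathbb EF(Z)$.

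**Lemma C.1.** *Let $H(x)=\sqrt c\,\langle\omega,x\rangle+\langle\Gamma,\psi(x)\rangle$ on $\mathbb S^{d-1}$, with $\omega$ and $\Gamma$ independent standard Gaussians. Suppose that $\langle\psi(x),\psi(x')\rangle=\zeta(\langle x,x'\rangle)$, where the fixed polynomial $\zeta$ has nonnegative coefficients and no terms of degree below two. For each $\delta>0$ there is a random point $x$ such that*
$$\mathbb EH(x)\ge\mathbb E\max H-\delta\sqrt d,\qquad\mathbb E[x^{\otimes l}|\Gamma]=o(1)\ \text{ for all }l\ge1.$$

*Proof.* Let $\pi_{\Gamma,\omega}$ have density proportional to $e^{\beta\sqrt dH}$ with respect to the uniform law. Put $\Gamma_r=r\Gamma+\sqrt{1-r^2}\,\Gamma'$, where primes denote independent copies. Define
$$\chi(r)=\mathbb E\langle x,\tilde x\rangle^2,\qquad x\sim\pi_{\Gamma,\omega},\quad\tilde x\sim\pi_{\Gamma_r,\omega'}.$$
We first show that $\chi(r)\to0$ for small $r>0$. Let
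$$F_\theta(\Gamma,\omega;x)=\log\int\exp\big(\beta\sqrt d\,H(v)+\theta d\langle x,v\rangle^2\big)\,dv,$$
which is convex in $(\Gamma,\omega)$. Jensen's inequality gives
$$d\chi(r)/8\le\mathbb EF_{1/8}(\Gamma_r,\omega';x)-\mathbb EF_0.$$

Given $x$, the pair $(\Gamma,\omega)$ has a log-concave density proportional to $e^{\beta\sqrt dH(x)-F_0}$ relative to the Gaussian law. Integration by parts gives
$$\mathbb E[\Gamma|x]=\beta\sqrt d\;\mathbb E[\psi(x)-\psi(x'')|x],$$
where $x''$ is a second sample from $\pi_{\Gamma,\omega}$. The law of $x''$ given $x$ is invariant under rotations fixing $x$. Also $|\zeta(t)|\le\zeta(1)t^2$. So for every unit vector $v$,
$$\langle\mathbb E[\Gamma|x],\psi(v)\rangle\le\beta\sqrt d\,\zeta(1)\Big(2\langle x,v\rangle^2+\frac1{d-1}\Big).$$

If $16r\beta^2\zeta(1)\le1$, it follows that
$$F_{1/8}(\Gamma_r,\omega';x)\le F_{1/4}(\Gamma_r-r\mathbb E[\Gamma|x],\omega';x)+1.$$
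By Hargé's inequality, the mean of the right side is at most $\mathbb EF_{1/4}(\Gamma',\omega';x)+1$. Here $x$ is uniform and independent of $(\Gamma',\omega')$, and $\mathbb E_xe^{d\langle x,v\rangle^2/4}\le\sqrt2$. Jensen's inequality bounds this mean by $\mathbb EF_0+2$. Hence $\chi(r)\le16/d$.

The Hermite expansion of $\mathbb E[x\otimes x|\Gamma]$ shows that $\chi$ is a power series whose coefficients are nonnegative and sum to at most one. Therefore $\chi(r)\to0$ for every $r<1$.

Now choose the point $x$ from $\pi_{\Gamma_r,\omega}$. Then $\mathbb E|\mathbb E[x^{\otimes l}|\Gamma]|^2\le\sqrt{\chi(r^2)}\to0$. The mean of a field under its own measure $\pi$ is at least $F_0/(\beta\sqrt d)$. Restricting the integral in $F_0$ to a cap of radius $1/\beta$ around the maximizer and using (F1) gives
$$\mathbb EH(x)\ge\mathbb E\max H-C\sqrt d\,\Big(\frac{\log\beta}\beta+\sqrt{1-r}\Big).$$
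Take $\beta$ large and $r$ close to one. ∎

Fix a partition and a small $\rho>0$, and start at $m_0=0$. In round $j$, measure all derivatives of $g$ of order at most $k$ at $m_j$. Let $E_j=\{m_1,\dots,m_j\}^\perp$. Choose $\Delta_j$ to maximize
$$Q_j(\Delta)=T_{m_j}g(m_j+\Delta)-g(m_j)$$
over a $\rho$-net of the sphere of radius $\sqrt{h_j}$ in $E_j$. Put $m_{j+1}=m_j+\Delta_j$.

A tensor product with at least $k+1$ factors in $E_j$ is orthogonal to all measurements made through round $j$. So the Taylor remainder has conditional mean zero, and $\mathbb Eg(m_M)=\sum_j\mathbb EQ_j(\Delta_j)$.

On $E_j$, write
$$Q_j(\Delta)=\langle v,\Delta\rangle+\sqrt{c_j}\,\langle\omega,\Delta\rangle+\langle\Gamma,\psi(\Delta)\rangle.$$
Here $v=\nabla(T_{m_{j-1}}g)(m_j)$, or $v=0$ if $j=0$. This vector is known from earlier rounds, and $\mathbb E|v|^2=O(d)$. The last term collects the degrees $2,\dots,k$.

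The tensors that define $\omega$ have at least $k+1$ factors in $E_{j-1}$ when $j\geq1$, and exactly one factor in $E_j$. Hence $\omega$ is standard Gaussian, independent of the earlier rounds and of $\Gamma$.

For each fixed path $w=(m_0,\dots,m_j)$, the vector $\Gamma$ is standard Gaussian, and there are $e^{O(d)}$ possible paths. Conditioning on the selected path costs relative entropy at most $\log(1/\mathbb P(w))$. By (F3), we can write $\Gamma=\Gamma^0+b$, where $\Gamma^0$ is standard Gaussian given $w$ and $\mathbb E|b|^2=O(d)$. We construct this coupling independently of $\omega$.

Apply Lemma C.1 to $(\Gamma^0,\omega)$ at radius $\sqrt{h_j}$, and call the resulting point $\Delta^0$. Its conditional law is unchanged by further conditioning on $v$ and $b$. Hence $\mathbb E\langle v,\Delta^0\rangle$ and $\mathbb E\langle b,\psi(\Delta^0)\rangle$ are $o(\sqrt d)$. Consequently
$$\mathbb EQ_j(\Delta_j)\ge\mathbb EQ_j(\Delta^0)-C\rho\sqrt d\ge\big(\mathsf{GS}(\zeta_j,h_j)-\delta-C\rho-o(1)\big)\sqrt d.$$

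This algorithm makes $O(d^k)$ measurements in $M$ rounds and has $e^{O(d)}$ possible outputs. Lemma A.6, applied to the untruncated process, implements it with $n\gg d^k$ evaluations at a loss of $o(\sqrt d)$. Let $\delta,\rho\to0$ and optimize over the partition. ∎

## D Proof of Theorem 4.2

Here $\xi(t)=e^{\kappa(t-1)}$. With $q_*=1/\kappa$ we have $\xi'(q_*)=q_*\xi''(q_*)$ and
$$\mathsf{ALG}=\sqrt{q_*\xi'(q_*)}+\int_{q_*}^1\sqrt{\xi''}.$$
By Theorem 4.1, it suffices to prove $S_4\le\mathsf{ALG}\le S_1$ and $S_5>\mathsf{ALG}$.

**The bound $S_1\ge\mathsf{ALG}$.** Put $\lambda=\xi'(q_*)/q_*$ and $q_{j+1}=\xi'(q_j)/\lambda$. Then $\kappa q_{j+1}=e^{\kappa q_j-1}$, so $q_j\uparrow q_*$. Also $c_j=\lambda h_j$. The first $J$ steps therefore contribute $\sqrt\lambda\,q_J$, which tends to $\sqrt{q_*\xi'(q_*)}$. On a fine uniform grid of $[q_J,1]$, the sum $\sum_j\sqrt{c_jh_j}$ tends to $\int_{q_J}^1\sqrt{\xi''}$.

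**The bound $S_4\le\mathsf{ALG}$.** Let $\varphi_0(t)=\xi''(\max(t,q_*))^{-1/2}$, so that
$$2\,\mathsf{ALG}=\xi'(0)\varphi_0(0)+\int_0^1\Big(\xi''\varphi_0+\frac1{\varphi_0}\Big).$$
Consider a partition interval $[q,q']$. Let $p$ be the quadratic Taylor polynomial of $\xi''$ at $q$. Let $\varphi$ equal $\varphi_0$ on the part of the interval below $q_*$, and the chord of $\varphi_0$ on the rest. This $\varphi$ is admissible in (1), and $\varphi(q)=\varphi_0(q)$. We claim that

$$\int_q^{q'}\Big(p\varphi+\frac1\varphi\Big)+\varphi_0(q')\int_q^{q'}(\xi''-p)\le\int_q^{q'}\Big(\xi''\varphi_0+\frac1{\varphi_0}\Big).\tag{7}$$

The integral of $\xi''-p$ is the next coefficient $c_{j+1}$. So summing (7) and using (1) gives $S_4\le\mathsf{ALG}$.

The left side of (7) increases with $p$, because $\varphi\ge\varphi_0(q')$. If $q<q_*$, replace $p$ by $\xi''$ below $q_*$, and by the quadratic Taylor polynomial at $q_*$ above it. Both replacements increase $p$. The contributions of the part below $q_*$ to the two sides of (7) are then equal.

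So we may assume $q\ge q_*$. After rescaling, the interval is $[0,2x]$, with $\xi''(s)=e^s$, $p(s)=1+s+s^2/2$ and $\varphi_0(s)=e^{-s/2}$. Inequality (7) becomes
$$(1-e^{-x})\Big(x+\frac{2x^2}3+\frac{x^3}3\Big)+\frac{2x^2}{1-e^{-x}}\le3e^x-4+e^{-x}.$$
Use $x/(1-e^{-x})\le1+x/2+x^2/12$ and $e^x\ge\sum_{l\le4}x^l/l!$. It then suffices to show
$$e^{-x}\Big(1+x+\frac{2x^2}3+\frac{x^3}3\Big)\ge1+\frac{x^2}6-\frac{x^4}8.$$
The two sides agree at zero. Their derivatives are $\frac x3e^{-x}(1+x-x^2)$ and $\frac x3(1-\frac32x^2)$. The first is at least the second, since $e^{-x}(1+x)\ge1-x^2/2$ and $e^{-x}x^2\le x^2$.

**The bound $S_5>\mathsf{ALG}$.** Theorem 4.1 gives $S_5\ge S_1$ for the kernel $\xi(q_*\,\cdot)$. So with $k=5$ there are partitions of $[0,q_*]$ whose value is at least $\sqrt{q_*\xi'(q_*)}$, up to an arbitrarily small error. Follow such a partition by one step of length $h$, one step of length $h^3$, and a fine grid up to $1$.

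Let $I=[q_*,q_*+h]$, and let $p$ be the cubic Taylor polynomial of $\xi''$ at $q_*$. By (1), the step over $I$ contributes at least
$$\int_I\sqrt p+\inf_\varphi\frac12\int_I\frac{p\,(\varphi-p^{-1/2})^2}{\varphi}.$$
For small $h$, the second derivative of $p^{-1/2}$ on $I$ is at least a constant $a>0$. Since $\varphi$ is concave, the function $\psi=\varphi-p^{-1/2}$ satisfies
$$\psi(t)-2\psi(t+h/3)+\psi(t+2h/3)\le-ah^2/9$$
for every $t$ in the first third of $I$. So $|\psi|\ge ah^2/36$ on a set of measure at least $h/3$. Since $\psi^2/\varphi\ge\psi^2/(p^{-1/2}+|\psi|)$, the infimum is at least $a'h^5$ for some constant $a'>0$.

The next linear coefficient is $c=\int_I(\xi''-p)=O(h^5)$, and
$$\int_I\sqrt p=\int_I\sqrt{\xi''}-\frac c{2\sqrt{\xi''(q_*)}}+O(h^6).$$
Keeping only its linear and quadratic terms, the step of length $h^3$ contributes at least
$$\sqrt{h^3\big(c+\xi''(q_*+h)h^3\big)}=\int_{q_*+h}^{q_*+h+h^3}\sqrt{\xi''}+\frac c{2\sqrt{\xi''(q_*)}}+O(h^6).$$
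The fine grid contributes at least $\sum_jh_j\sqrt{\xi''(q_j)}$, which tends to the remaining integral of $\sqrt{\xi''}$.

The two terms in $c$ cancel. Hence $S_5\ge\mathsf{ALG}+a'h^5-O(h^6)$, which exceeds $\mathsf{ALG}$ for small $h$. ∎
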